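\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{example}{\bf Example}[section]
\newenvironment{proof}{\begin{trivlist}
\item[\hspace{\labelsep}{\bf\noindent Proof. }]}{\hfill $\Box$\end{trivlist}\par}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}

\title{\bf Dimension-free expansions of information content, differential entropy and varentropy for sums of i.i.d.\ log-concave random vectors}
\author{Claude}
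\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $S_n$ be the normalized sum of $n$ independent copies of a log-concave random vector in $\R^d$ with zero mean and identity covariance, and let $f_n$ be its density. We study the pdf-related random variable $f_n(S_n)$ with no condition linking $n$ and $d$. We prove that the centred information content has an expansion of Edgeworth type of every order $m$, with mean square error at most $C_m\,d/n^{m+1}$. This order of magnitude is optimal. We also obtain complete expansions of the differential entropy and of the varentropy per coordinate, uniformly in the dimension and in the distribution. In particular, the varentropy equals $d/2+(\gamma/4-\beta/3)/n+O(d/n^2)$, where $\beta$ and $\gamma$ are Mardia's skewness and excess kurtosis. Further consequences are comparisons of the varentropies of sums, and a central limit theorem for the pdf-related distribution which is uniform in $d$. The uniformity of the constants relies on the recent proof of the Kannan--Lov\'asz--Simonovits conjecture.

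\medskip\noindent
{\bf Keywords}: Pdf-related distribution; Varentropy; Multivariate kurtosis; Edgeworth expansion; Log-concavity; Stein kernel.

\medskip\noindent
{\bf Mathematics Subject Classification (MSC)}: 60E15; 60F05; 62E17; 94A17
\end{abstract}

\section{Introduction}\label{sec:intro}

If a random vector $X$ has probability density function (pdf) $f$, then its differential entropy $H(X)$ and its varentropy $V(X)$ are the mean and the variance of the information content $IC(X)=-\log f(X)$. Di Crescenzo, Paolillo and Su\'arez-Llorens \cite{DPS} proposed to compare these measures through the law of $f(X)$, which they called the pdf-related distribution. They showed that the star order between two such laws orders the varentropies. For symmetric unimodal pdf's on the line without flat zones, they identified this relation with the kurtosis order. Their result supports the view of Song \cite{Song} that the varentropy is a measure of kurtosis.
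\par
One would like to know how the varentropy depends on the shape of a distribution when there is no symmetry, the dimension is large, and the pdf is not explicit. We answer this question for normalized sums $S_n=(X_1+\dots+X_n)/\sqrt n$ of independent copies of a log-concave vector $X$ in $\R^d$. Three lines of earlier work are relevant.
\\
(a) The information content of a log-concave vector concentrates on the scale $\sqrt d$ (Bobkov and Madiman \cite{BM}). The sharp bound $V(X)\le d$ is due to Nguyen and to Wang; see Fradelizi {\em et al.}\ \cite{FMW}. These estimates do not determine the varentropy, which vanishes for uniform distributions.
\\
(b) In a fixed dimension the pdf of $S_n$ has an Edgeworth expansion \cite{BR}, whose logarithmic form is discussed by McCullagh \cite{McC}. Bobkov {\em et al.}\ \cite{BCG} expanded the entropy, and Bobkov and Marsiglietti \cite{BMa} expanded the R\'enyi entropies for $d=1$. In these results the distribution is fixed while $n\to\infty$.
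\\
(c) Upper bounds for the relative entropy of $S_n$ with respect to the normal law, with attention to the dimension, are given in \cite{CFP,EMZ} and, most recently, in \cite{Maitre,DF}. They do not concern the fluctuations of the information content.
\par
Suppose that $X$ is log-concave, with zero mean and identity covariance. Our main result states that, for all $n\ge1$, $d\ge1$ and $m\ge0$,
\begin{equation}\label{eq:intro1}
 \E\big[\big(IC(S_n)-H(S_n)-P_{m,n}(S_n)\big)^2\big]\le C_m\,\frac{d}{n^{m+1}}.
\end{equation}
Here $P_{m,n}$ is an explicit polynomial of degree at most $m+2$, built from the cumulants of $X$, and $C_m$ depends only on $m$. We then expand the entropy and the varentropy to every order. The first terms are
\begin{equation}\label{eq:intro2}
 H(S_n)=\frac d2\log(2\pi e)-\frac{\beta}{12n}+O\Big(\frac d{n^2}\Big),\qquad
 V(S_n)=\frac d2+\frac1n\Big(\frac\gamma4-\frac\beta3\Big)+O\Big(\frac d{n^2}\Big),
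\end{equation}
with absolute implied constants, where $\beta$ and $\gamma$ are the multivariate skewness and excess kurtosis of Mardia \cite{Mardia}.
\par
The coefficients are those predicted by the theory in (b). The first one in (\ref{eq:intro2}) goes back to \cite{BCG}, and for $d=1$ the second follows by formally differentiating the expansion in \cite{BMa}. What is new, to our knowledge, is that the expansions hold however large $d$ is compared with $n$. This cannot be explained by closeness of $S_n$ to a normal vector in total variation. Indeed, if $X$ has i.i.d.\ non-normal coordinates and $n$ is fixed, then the two laws become mutually singular as $d\to\infty$.
\par
The proof uses no Fourier analysis. We expand the integration by parts formula of $S_n$ in one direction at a time, by repeatedly applying the Stein kernel construction of Courtade {\em et al.}\ \cite{CFP} to degenerate kernels in the sense of Hoeffding \cite{Hoeffding}. An inequality of Barthe and Klartag \cite{BK} then turns the $d$ directional estimates into (\ref{eq:intro1}). The combination of projections with a Poincar\'e inequality goes back to Johnson and Barron \cite{JB}, and a different iteration of Stein kernels, under matching moments, is due to Fathi \cite{Fathi}. The constants involve the Poincar\'e constant of $X$, which is bounded by the recently proved Kannan--Lov\'asz--Simonovits (KLS) conjecture \cite{BKL,BaKa}.
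\par
Section \ref{sec:back} collects the definitions and the known results that we use. The polynomials $P_{m,n}$ are constructed in Section \ref{sec:poly}. In Section \ref{sec:main} we prove (\ref{eq:intro1}) and show that its order is optimal. Section \ref{sec:appl} contains the expansions of the entropy and the varentropy, the resulting comparisons, and a limit theorem for the pdf-related distribution.
\par
We write $|\cdot|$ for the Euclidean norm of vectors and tensors, a dot for the scalar product, and $\|Y\|_2=(\E|Y|^2)^{1/2}$. The letter $C$ denotes constants which may depend on the integers $m$, $k$ or $r$ of the statement at hand, but never on $n$, on $d$ or on the law of $X$. Finally, $Z$ is a standard normal vector in $\R^d$, independent of all other variables, and $\varphi$ is its pdf.

\section{Background}\label{sec:back}

We say that a random vector $X$ in $\R^d$ satisfies the {\em regularity conditions} if it has a log-concave pdf $f$, zero mean and identity covariance matrix. No smoothness is required. The last two conditions can always be achieved by an affine map, which only multiplies $f(X)$ by a constant. Let $X_1,X_2,\dots$ be independent copies of $X$. Then
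$$
 S_n=\frac{X_1+\dots+X_n}{\sqrt n}
$$
also satisfies the regularity conditions. We denote its pdf by $f_n$.
\par
Besides $IC(X)=-\log f(X)$, $H(X)=\E[IC(X)]$ and $V(X)=\Var[IC(X)]$, we need the relative entropy and, for smooth positive $f$, the Fisher information:
$$
 D(X)=H(Z)-H(X),\qquad J(X)=\E|\nabla\log f(X)|^2.
$$
The Cram\'er--Rao inequality gives $J(X)\ge d$. Let $\kappa_{ijl}$ be the third mixed moments of the coordinates of $X$. Mardia's skewness and excess kurtosis are
$$
 \beta=\beta(X)=\sum_{i,j,l=1}^d\kappa_{ijl}^2,\qquad \gamma=\gamma(X)=\E|X|^4-d(d+2).
$$
Expanding the square, one finds
\begin{equation}\label{eq:varnorm}
 \Var\big[|S_n|^2\big]=2d+\frac\gamma n,\qquad\hbox{and in particular}\quad\gamma\ge-2d.
\end{equation}
\par
Let $\cT$ be the class of $C^1$ functions $\psi$ on $\R^d$ such that $\psi$ and $\nabla\psi$ grow at most polynomially. If $u(X)$ is square integrable and centred, put
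$$
 \|u\|_{-1}=\sup\big\{\E[u(X)\psi(X)]:\ \psi\in\cT,\ \|\nabla\psi(X)\|_2\le1\big\}.
$$
The supremum is the same over smooth compactly supported $\psi$; see \cite{BK}. The following facts hold for every $X$ under the regularity conditions.
\begin{itemize}
\item[(F1)] There is an absolute constant $\rho\ge1$ such that $\Var[\psi(X)]\le\rho\,\E|\nabla\psi(X)|^2$ for all $\psi\in\cT$. This is the KLS conjecture; see Theorem 1.1 of Bizeul {\em et al.}\ \cite{BKL}, and also \cite{BaKa}.
\item[(F2)] If $F\in\cT$ is smooth and $\E[\nabla F(X)]=0$, then $\Var[F(X)]\le\sum_{i=1}^d\|\partial_iF\|_{-1}^2$. See \cite{BK}, or Eq.\ (6) of \cite{KLshell}.
\item[(F3)] One has $V(X)\le d$ (see \cite{FMW}) and $0\le D(X)\le Cd$. The last bound follows from $H(X)\ge-\log\sup f$ and the slicing theorem of Klartag and Lehec \cite{KLslice}, in its functional form $\sup f\le C^d$.
\item[(F4)] The coordinate functions satisfy $\sum_{i=1}^d\|x_i\|_{-1}^2\le2d$, by Theorem 1.4 of Chen and Klartag \cite{CK}. We use this only in Proposition \ref{pr:zero}.
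\end{itemize}

\begin{remark}\label{rm:smooth}\rm
For $0\le s<1$, the vector $X^{(s)}=sX+\sqrt{1-s^2}\,Z$ satisfies the regularity conditions. We call a vector with such a law {\em smoothed}. Its normalized sums have the law of $S_n^{(s)}$. Its pdf is $e^{-W}$, with $W$ smooth and $0\le\nabla^2W\le(1-s^2)^{-1}I$. Hence $W$ and $\partial_iW$ belong to $\cT$, and
\begin{equation}\label{eq:ibp}
 \E[\partial_i\psi(X^{(s)})]=\E[(\psi\,\partial_iW)(X^{(s)})],\qquad\psi\in\cT.
\end{equation}
It follows that $J(X^{(s)})\le d/(1-s^2)$. In this notation de Bruijn's identity \cite{Barron,CS} reads
\begin{equation}\label{eq:debruijn}
 D(X)=\int_0^1\big(J(X^{(s)})-d\big)\frac{{\rm d}s}{s}.
\end{equation}
\end{remark}

\begin{remark}\rm
By tensorization, a Poincar\'e constant $\rho\ge1$ of $X$ is also one for $S_n$ and $S_n^{(s)}$. Without (F1), therefore, all the proofs below remain valid with constants that depend also on the Poincar\'e constant of $X$.
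\end{remark}

\section{The approximating polynomials}\label{sec:poly}

Let $X$ satisfy the regularity conditions, and let $\kappa_l(\theta)$ be the $l$-th cumulant of $\theta\cdot X$. It is a homogeneous polynomial of degree $l$ in $\theta$, and $\kappa_2(\theta)=|\theta|^2$. Consider the operator
$$
 M_\eps=\exp\Big(\sum_{l\ge2}\frac{\eps^{l-2}}{l!}\,\kappa_l(\nabla)\Big)
$$
on polynomials. It is invertible, it preserves the degree and it commutes with derivatives. If $p$ has degree $r$, then $M_\eps p$ and $M_\eps^{-1}p$ are polynomials in $\eps$ of degree at most $r$. The $l$-th cumulant of $\theta\cdot S_n$ is $n^{1-l/2}\kappa_l(\theta)$, so Taylor's formula gives
\begin{equation}\label{eq:Mmean}
 (M_\eps p)(y)=\E[p(y+S_n)]\qquad\hbox{for }\eps=n^{-1/2}.
\end{equation}
Thus $M_\eps^{-1}$ maps monomials to the Appell polynomials of $S_n$ (cf.\ \cite{AT}).
\par
The Edgeworth series $q=1+\eps q_1+\eps^2q_2+\cdots$ and the formal information content $w=w_0+\eps w_1+\cdots$ are defined by
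$$
 q\,\varphi=\exp\Big(\sum_{l\ge3}\frac{\eps^{l-2}}{l!}\,\kappa_l(-\nabla)\Big)\varphi,\qquad w=\frac{|x|^2}2-\log q.
$$
These are formal power series in $\eps$. For $j\ge1$, $q_j$ and $w_j$ are polynomials in $x$ of degree at most $3j$. We write $\E_0[h]=\int h\varphi\dd x$, and apply $\E_0$ to series term by term. For every polynomial $h$ and every $e\in\R^d$, integration by parts gives
\begin{equation}\label{eq:formal}
 \E_0[hq]=(M_\eps h)(0),\qquad \E_0[(\partial_eh)\,q]=\E_0[h\,(\partial_ew)\,q],
\end{equation}
where $\partial_e=e\cdot\nabla$. In particular, $\E_0[hq]$ is a polynomial in $\eps$, and its value at $n^{-1/2}$ is $\E[h(S_n)]$.

\begin{definition}\rm
Let $b_j(y)$ be the coefficient of $\eps^j$ in $(M_\eps w)(y)-(M_\eps w)(0)$. The {\em approximating polynomial} of order $m\ge0$ is
$$
 P_m=M_\eps^{-1}\big(b_0+\eps b_1+\dots+\eps^mb_m\big).
$$
We denote by $P_{m,n}$ the polynomial in $x$ obtained for $\eps=n^{-1/2}$.
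\end{definition}
By construction,
\begin{equation}\label{eq:Pprop}
 \E_0[P_mq]=0,\qquad\E[P_{m,n}(S_n)]=0,\qquad\nabla P_m\equiv\nabla w\pmod{\eps^{m+1}}.
\end{equation}
So $P_m$ is a centred truncation of $w$. We truncate after applying $M_\eps$ because Lemma \ref{lm:appell} below then controls each term without any loss in the dimension.

\begin{example}\rm
One has $q_1(x)=\frac16\sum_{i,j,l}\kappa_{ijl}(x_ix_jx_l-3x_i\delta_{jl})$, $b_0(y)=|y|^2/2$ and $b_1(y)=-\kappa_3(y)/6$. Therefore
$$
 P_{0,n}(x)=\frac{|x|^2-d}2,\qquad P_{1,n}(x)=\frac{|x|^2-d}2-\frac{q_1(x)}{\sqrt n}+\frac\beta{6n}.
$$
\end{example}

For a polynomial $p$, put $|p|_*^2=\sum_{l\ge0}|\nabla^lp(0)|^2$.

\begin{lemma}\label{lm:appell}
If $p$ has degree at most $r$ and $\eps=n^{-1/2}$, then $\|(M_\eps^{-1}p)(S_n)\|_2\le\rho^{r/2}|p|_*$.
\end{lemma}
\begin{proof}
Let $P=M_\eps^{-1}p$. By (\ref{eq:Mmean}), $\E[\nabla^lP(S_n)]=\nabla^lp(0)$. Applying (F1) to each entry of $\nabla^lP$, we get
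$$
 \E|\nabla^lP(S_n)|^2\le|\nabla^lp(0)|^2+\rho\,\E|\nabla^{l+1}P(S_n)|^2.
$$
Use this for $l=0,\dots,r$, and note that $\nabla^{r+1}P=0$.
\end{proof}

\begin{lemma}\label{lm:coeff}
Let $m\ge2$. Then $\E_0[P_m^2q]$ and $\E_0[|\nabla P_m|^2q]$ are even polynomials in $\eps$, whose degrees are bounded in terms of $m$. Modulo $\eps^4$,
$$
 \E_0[P_m^2q]\equiv\frac d2+\Big(\frac\gamma4-\frac\beta3\Big)\eps^2,\qquad\E_0[|\nabla P_m|^2q]\equiv d+\frac\beta2\,\eps^2.
$$
\end{lemma}
\begin{proof}
The bound on the degrees follows from (\ref{eq:formal}). The substitution $(\eps,x)\mapsto(-\eps,-x)$ commutes with $M_\eps$ and leaves $q$ invariant. It therefore leaves $w$, $P_m$ and $|\nabla P_m|^2$ invariant, so both polynomials are even. It remains to compute modulo $\eps^3$.
\par
Put $N=(|x|^2-d)/2$ and $\ell=\log q$. Since $\E[N(S_n)]=0$ for all $n$, we have $\E_0[Nq_j]=0$ for all $j$. The polynomial $q_1$ is a combination of Hermite polynomials of degree three. Hence
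$$
 \E_0[q_1^2]=\frac\beta6,\qquad\E_0[Nq_1^2]=\frac12\,\E_0[\Delta(q_1^2)]=\E_0[|\nabla q_1|^2]=\frac\beta2.
$$
Now $q\ell\equiv\eps q_1+\eps^2(q_2+q_1^2/2)$, so $\E_0[\ell q]$ is divisible by $\eps^2$. From (\ref{eq:Pprop}) and (\ref{eq:varnorm}) we obtain
$$
 \E_0[P_m^2q]\equiv\E_0[N^2q]-2\,\E_0[N\ell q]+\E_0[\ell^2q]\equiv\frac d2+\frac\gamma4\,\eps^2-\frac\beta2\,\eps^2+\frac\beta6\,\eps^2.
$$
Finally, $\nabla w=x-\nabla\ell$ and $\E_0[(x\cdot\nabla\ell)q]=\E_0[x\cdot\nabla q]=2\,\E_0[Nq]=0$. Thus $\E_0[|\nabla w|^2q]=d+\E_0[|\nabla\ell|^2q]\equiv d+\beta\eps^2/2$.
\end{proof}

\section{Expansion of the information content}\label{sec:main}

In this section $X$ satisfies the regularity conditions, $\mu$ is its law, and $\eps=n^{-1/2}$ except in formal series. Let $\cH_1$ be the space of centred functions in $L^2(\mu)$. Put $\cH_r=\cH_1^{\otimes r}$ and $\cH_0=\R$. Thus $\cH_r$ consists of the square integrable functions $u(x_1,\dots,x_r)$ which are centred in each variable. Let $\cH_r^d$ be the corresponding space of $\R^d$-valued functions. We call the elements of these spaces {\em kernels of order $r$}, and write $\|\cdot\|$ for their $L^2$ norm.
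\par
We use three linear functionals of $\psi\in\cT$:
\begin{align*}
 A_u(\psi)&=\eps^{-r}\,\E[u(X_1,\dots,X_r)\,\psi(S_n)], && u\in\cH_r,\quad 1\le r\le n,\\
 B_v(\psi)&=\eps^{-r}\,\E[v(X_1,\dots,X_r)\cdot\nabla\psi(S_n)], && v\in\cH_r^d,\quad 0\le r\le n,\\
 L_p(\psi)&=\E[(M_\eps^{-1}p)(S_n)\,\psi(S_n)], && p\hbox{ a polynomial}.
\end{align*}
Our aim is to approximate $B_e(\psi)=\E[\partial_e\psi(S_n)]$, for $e\in\R^d$, by functionals of the third type. We first check that the factor $\eps^{-r}$ is the right normalization.

\begin{lemma}\label{lm:bound}
For kernels of order $r$, with $1\le r\le n$, one has
\begin{align*}
 |B_v(\psi)|&\le r^{r/2}\,\|v\|\,\|\nabla\psi(S_n)\|_2,\\
 |A_u(\psi)|&\le r^{r/2}\,\|u\|\sqrt{\Var[\psi(S_n)]}\le C\,\|u\|\,\|\nabla\psi(S_n)\|_2.
\end{align*}
\end{lemma}
\begin{proof}
By exchangeability, $v(X_1,\dots,X_r)$ can be replaced in $B_v$ by the average of $v(X_{i_1},\dots,X_{i_r})$ over all $i_1<\dots<i_r$. These variables are orthogonal, and their number is $\binom nr\ge(n/r)^r$. So the average has norm at most $(r/n)^{r/2}\|v\|$, and the Cauchy--Schwarz inequality gives the first bound. For $A_u$ we argue in the same way after centring $\psi(S_n)$, and then use (F1).
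\end{proof}

Next we recall the construction of \cite{CFP}. Let $u\in\cH_1$. By (F1), $|\E[u(X)\psi(X)]|\le\sqrt\rho\,\|u\|\,\|\nabla\psi(X)\|_2$. By the Riesz theorem there is a unique vector field $Ru$ in the $L^2(\mu)$-closure of $\{\nabla\psi:\psi\in\cT\}$ such that
\begin{equation}\label{eq:R}
 \E[u(X)\psi(X)]=\E[Ru(X)\cdot\nabla\psi(X)],\qquad\psi\in\cT.
\end{equation}
The map $R$ is linear, and $\|Ru\|=\|u\|_{-1}\le\sqrt\rho\,\|u\|$. Taking $\psi$ linear, we see that
\begin{equation}\label{eq:meanR}
 \E[Ru(X)]=\E[u(X)X].
\end{equation}
For $u(x)=e\cdot x$ we write $Ru(x)=\tau(x)e$. The matrix field $\tau$ is a Stein kernel of $X$. It satisfies $\E[\tau(X)]=I$ and $\|(\tau-I)e\|\le\sqrt\rho\,|e|$.
\par
The following lemma is the main step. It shows that each functional of type $A$ or $B$ equals a polynomial functional, up to terms of types $A$ and $B$ which carry an extra factor $\eps$.

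\begin{lemma}\label{lm:reduce}
Let $r\ge1$. Let $\Phi$ be either $A_u$ with $u\in\cH_r$, or $B_v$ with $v\in\cH_{r-1}^d$. Then, for all $n\ge r$,
$$
 \Phi=L_p+\sum_\alpha\eps^{a_\alpha}\Phi_\alpha,
$$
where $p$ is a homogeneous polynomial of degree $r$, the $a_\alpha$ are positive integers, and each $\Phi_\alpha$ is of type $A$ or $B$, with a kernel of order between $1$ and $r$. The sum is finite, and its exponents, types and orders depend only on $r$ and on the type of $\Phi$. The polynomial $p$ and the new kernels do not depend on $n$, and they are linear in the kernel of $\Phi$. Their norms, $|\cdot|_*$ and $\|\cdot\|$ respectively, are at most $C$ times the norm of that kernel.
\end{lemma}
\begin{proof}
{\em Step 1: from type $B$ to type $A$.} Given $v\in\cH_{r-1}^d$, define
$$
 u=x_r\cdot v(x_1,\dots,x_{r-1})\in\cH_r,\qquad v'=(\tau(x_r)-I)\,v(x_1,\dots,x_{r-1})\in\cH_r^d.
$$
Then $\|u\|=\|v\|$ and $\|v'\|\le\sqrt\rho\,\|v\|$. Apply (\ref{eq:R}) in the variable $X_r$, conditionally on the others. The gradient of $\psi(S_n)$ with respect to $X_r$ is $\eps\nabla\psi(S_n)$, so $\E[u\,\psi(S_n)]=\eps\,\E[(v+v')\cdot\nabla\psi(S_n)]$. This means that
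\begin{equation}\label{eq:step1}
 B_v=A_u-\eps B_{v'}.
\end{equation}
It is thus enough to treat $A_u$ with $u\in\cH_r$.
\par
{\em Step 2: reduction to a multilinear kernel.} Let $\Pi$ be the orthogonal projection of $\cH_1$ onto the linear functions. A subscript $i$ will indicate that an operator acts on the $i$-th variable. We have
$$
 u=\Pi_1\cdots\Pi_ru+\sum_{i=1}^ru_i,\qquad u_i=\Pi_1\cdots\Pi_{i-1}(1-\Pi_i)u.
$$
By (\ref{eq:meanR}), the operator $R(1-\Pi)$ maps $\cH_1$ into $\cH_1^d$. Hence $v''=\sum_iR_iu_i$ belongs to $\cH_r^d$, and $\|v''\|\le r\sqrt\rho\,\|u\|$. Applying (\ref{eq:R}) in the variable $X_i$ gives $A_{u_i}=\eps B_{R_iu_i}$.
\par
The coordinate functions are orthonormal in $\cH_1$. So $\Pi_1\cdots\Pi_ru=T\cdot(x_1\otimes\dots\otimes x_r)$ for a tensor $T$ with $|T|\le\|u\|$. By exchangeability, symmetrizing $T$ does not change the associated functional. Therefore
\begin{equation}\label{eq:step2}
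 A_u=A_{u_*}+\eps B_{v''},\qquad u_*=T\cdot(x_1\otimes\dots\otimes x_r),
\end{equation}
where now $T$ is symmetric and still $|T|\le\|u\|$.
\par
{\em Step 3: from a multilinear kernel to a polynomial.} Let $p(x)=T\cdot x^{\otimes r}$, so that $|p|_*=r!\,|T|$. Let $Q_l(x)=M_1^{-1}x^{\otimes l}$ be the Appell tensors of $X$. In particular $Q_1(x)=x$. The tensor $Q_l(x)$ is the $l$-th derivative at $\theta=0$ of $e^{\theta\cdot x}/\E[e^{\theta\cdot X}]$, and $M_\eps^{-1}x^{\otimes l}$ is obtained from $S_n$ in the same way. Differentiate $r$ times, at $\theta=0$, the identity
$$
 \frac{e^{\theta\cdot S_n}}{\E[e^{\theta\cdot S_n}]}=\prod_{i=1}^n\frac{e^{\eps\theta\cdot X_i}}{\E[e^{\eps\theta\cdot X}]}.
$$
The Leibniz rule gives
$$
 (M_\eps^{-1}p)(S_n)=\eps^r\sum_\pi\ \sum_{i_1,\dots,i_t\ {\rm distinct}}u_\pi(X_{i_1},\dots,X_{i_t}).
$$
Here $\pi$ runs over the partitions of $\{1,\dots,r\}$. Its $t=t(\pi)$ blocks, listed in a fixed order, have sizes $l_1,\dots,l_t$, and
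$$
 u_\pi=T\cdot\big(Q_{l_1}(x_1)\otimes\dots\otimes Q_{l_t}(x_t)\big).
$$
By (\ref{eq:Mmean}) and Lemma \ref{lm:appell} with $n=1$, the map $U\mapsto U\cdot Q_l$ sends tensors of order $l\ge1$ into $\cH_1$, with norm at most $l!\,\rho^{l/2}$. The norm of a tensor product of Hilbert space operators is the product of their norms. Hence $u_\pi\in\cH_t$ and $\|u_\pi\|\le r!\,\rho^{r/2}|T|$.
\par
There are $n(n-1)\cdots(n-t+1)$ choices of the indices, so by exchangeability
\begin{equation}\label{eq:step3}
 L_p=\sum_\pi\eps^{r-t}\prod_{i=1}^{t-1}(1-i\eps^2)\;A_{u_\pi}.
\end{equation}
When the products are expanded, the only term without a positive power of $\eps$ is $A_{u_*}$, which comes from the partition into singletons. Solve (\ref{eq:step3}) for this term and substitute in (\ref{eq:step2}). All the constructions above are linear and independent of $n$, so the lemma follows.
\end{proof}

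We now iterate the lemma and identify the polynomials that it produces.

\begin{proposition}\label{pr:stein}
Let $m\ge0$.
\begin{itemize}
\item[(a)] For $n\ge m+1$, $e\in\R^d$ and $\psi\in\cT$,
\begin{equation}\label{eq:stein}
 \E[\partial_e\psi(S_n)]-\E[(\psi\,\partial_eP_{m,n})(S_n)]=\sum_\alpha\eps^{a_\alpha}\Phi_\alpha(\psi).
\end{equation}
The sum has at most $C$ terms, and $a_\alpha\ge m+1$. Each $\Phi_\alpha$ is of type $A$ or $B$. Its kernel has order between $1$ and $m+1$, is linear in $e$, and has norm at most $C|e|$.
\item[(b)] The degree of $P_{m,n}$ is at most $m+2$, and for all $n\ge1$
\begin{equation}\label{eq:Pbound}
 \|P_{m,n}(S_n)\|_2+\|\nabla P_{m,n}(S_n)\|_2\le C\sqrt d.
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
Start from $B_e$, whose kernel has order $0$. Apply Lemma \ref{lm:reduce} repeatedly to every term $\eps^a\Phi$ of type $A$ or $B$ with $a\le m$. Each application raises the exponent by at least one and the order by at most one. So the order never exceeds the exponent, only $r\le m+1$ is needed, and the process stops after at most $m+1$ rounds. For $n\ge m+1$ we obtain
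\begin{equation}\label{eq:iter}
 B_e-\sum_{j=0}^m\eps^jL_{p_j}=\sum_\alpha\eps^{a_\alpha}\Phi_\alpha,
\end{equation}
with a right-hand side as described in (a). The polynomials $p_j$ do not depend on $n$, and they satisfy $\deg p_j\le j+1$ and $|p_j|_*\le C|e|$.
\par
We claim that $p_j=\partial_eb_j$. Consider the formal series
$$
 \xi=\partial_ew-M_\eps^{-1}\sum_{j=0}^m\eps^jp_j=\sum_{j\ge0}\eps^j\xi_j,
$$
and fix a polynomial $\psi$. By (\ref{eq:formal}), $\E_0[\psi\xi q]$ is a polynomial in $\eps$, and its value at $n^{-1/2}$ is the left-hand side of (\ref{eq:iter}) applied to $\psi$. By Lemma \ref{lm:bound} this value is $O(n^{-(m+1)/2})$ as $n\to\infty$, because $\|\nabla\psi(S_n)\|_2$ stays bounded. Hence $\E_0[\psi\xi q]$ is divisible by $\eps^{m+1}$. If the first nonzero coefficient $\xi_j$ had $j\le m$, then the choice $\psi=\xi_j$ would give $\E_0[\xi_j^2]=0$, which is impossible. So $\xi\equiv0$ modulo $\eps^{m+1}$. Applying $M_\eps$ proves the claim, and (a) follows.
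\par
For $j\le m$ we now know that $\deg b_j\le j+2$ and, since $b_j(0)=0$, that
$$
 |b_j|_*^2=\sum_{i=1}^d|\partial_ib_j|_*^2\le Cd.
$$
Lemma \ref{lm:appell}, applied to $b_j$ and to each $\partial_ib_j$, gives (b).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $X$ be a random vector in $\R^d$ under the regularity conditions. For all $m\ge0$ and $n\ge1$,
\begin{equation}\label{eq:main}
 \E\big[\big(IC(S_n)-H(S_n)-P_{m,n}(S_n)\big)^2\big]\le C\,\frac d{n^{m+1}},
\end{equation}
where $C$ depends only on $m$.
\end{theorem}
\begin{proof}
For $n\le m$ the bound follows from (F3) and (\ref{eq:Pbound}), so let $n\ge m+1$. Put $F=-\log f_n-P_{m,n}$. By (\ref{eq:Pprop}), the left-hand side of (\ref{eq:main}) is $\Var[F(S_n)]$.
\par
Suppose first that $X$ is smoothed. Then $F$ is smooth and belongs to $\cT$. By (\ref{eq:ibp}), the left-hand side of (\ref{eq:stein}) equals $\E[(\psi\,\partial_eF)(S_n)]$. Lemma \ref{lm:bound} therefore gives
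$$
 \big|\E[(\psi\,\partial_iF)(S_n)]\big|\le C\eps^{m+1}\|\nabla\psi(S_n)\|_2,\qquad\psi\in\cT,\quad i=1,\dots,d.
$$
The choice $\psi=1$ shows that $\E[\nabla F(S_n)]=0$. Now (F2), applied to $S_n$, yields $\Var[F(S_n)]\le Cd\,\eps^{2m+2}$.
\par
In the general case, let $f_n^{(s)}$ and $F^{(s)}$ be the functions associated with $X^{(s)}$. The pdf $f_n$ is bounded, and it is continuous and positive in the interior of its support. So $f_n^{(s)}\to f_n$ on that set as $s\to1$. The cumulants converge as well, and thus $F^{(s)}\to F$ there. Since
$$
 \Var[F(S_n)]=\frac12\iint\big(F(x)-F(y)\big)^2f_n(x)f_n(y)\dd x\dd y,
$$
the bound passes to the limit by Fatou's lemma.
\end{proof}

\begin{example}\label{ex:exp}\rm
The order $d/n^{m+1}$ cannot be improved for any $m$. Let $d=1$, and let $X+1$ be standard exponential. Then $\E[(1+\eps S_n)\psi'(S_n)]=\E[S_n\psi(S_n)]$ for polynomials $\psi$. By (\ref{eq:formal}), this gives $w'=(x+\eps)/(1+\eps x)$. So $w_j$, and hence $b_j$, has degree exactly $j+2$. Theorem \ref{th:main} at order $m+1$ then shows that $n^{m+1}$ times the left-hand side of (\ref{eq:main}) tends to $\E_0[(M_0^{-1}b_{m+1})^2]>0$. For a vector with $d$ independent coordinates of this kind, both $IC(S_n)$ and $P_{m,n}$ are sums over the coordinates, so the left-hand side is multiplied by $d$.
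\end{example}

For $m=0$ the best constant can be found.

\begin{proposition}\label{pr:zero}
Under the regularity conditions, for all $n\ge1$,
$$
 \Var\Big[\log\frac{f_n(S_n)}{\varphi(S_n)}\Big]\le\frac dn.
$$
Equality holds for $n=1$ when $X$ has independent centred exponential coordinates. Moreover,
$$
 V(S_n)\ge\frac d{2n}\big(\sqrt{n-1}-\sqrt2\big)^2,\qquad n\ge4.
$$
\end{proposition}
\begin{proof}
For $r=1$, Eq.\ (\ref{eq:step1}) reads
$$
 \E[\partial_e\psi(S_n)]-\E[(e\cdot S_n)\psi(S_n)]=-\eps B_{(\tau-I)e}(\psi).
$$
For the canonical basis $e_1,\dots,e_d$, (F4) gives $\sum_i\|(\tau-I)e_i\|^2=\sum_i\|x_i\|_{-1}^2-d\le d$. The bound for $B_v$ in Lemma \ref{lm:bound} has constant $1$ when $r=1$. So the proof of Theorem \ref{th:main} yields the first inequality. For a centred standard exponential variable $Y$ one has $\Var[Y-Y^2/2]=1-2+2=1$, which gives the case of equality. Finally, the triangle inequality and (\ref{eq:varnorm}) give $\sqrt{V(S_n)}\ge\sqrt{d(n-1)/(2n)}-\sqrt{d/n}$.
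\end{proof}

Thus four summands always produce a varentropy proportional to the dimension, even when $V(X)=0$. Our argument does not decide whether two or three summands suffice.
\par
To treat the entropy we also need the expansion of the gradient.

\begin{proposition}\label{pr:score}
Let $X$ be smoothed, in the sense of Remark \ref{rm:smooth}. For $m\ge0$ and $n\ge m+2$,
$$
 \E\big|\nabla\log f_n(S_n)+\nabla P_{m,n}(S_n)\big|^2\le C\,\frac{J(X)}{n^{m+1}}.
$$
\end{proposition}
\begin{proof}
Let $F=-\log f_n-P_{m,n}$. Take $e=e_i$ and $\psi=\partial_iF\in\cT$ in (\ref{eq:stein}), and sum over $i$. By (\ref{eq:ibp}), the left-hand side becomes $\|\nabla F(S_n)\|_2^2$. We bound each term on the right, leaving aside its factor $\eps^{a_\alpha}\le\eps^{m+1}$.
\par
For a term of type $A$, with kernel $u[e]$, Lemma \ref{lm:bound} gives
$$
 \Big|\sum_iA_{u[e_i]}(\partial_iF)\Big|\le C\sum_i\|\partial_iF(S_n)\|_2\le C\sqrt d\,\|\nabla F(S_n)\|_2.
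$$
Consider a term of type $B$, with kernel $v[e]$ of order $r\le n-1$. Let $\sigma=-\nabla\log f$. We use the symmetry $\nabla\partial_iF=\partial_i\nabla F$, and integrate by parts in $X_{r+1}$ by means of (\ref{eq:ibp}):
$$
 \sum_iB_{v[e_i]}(\partial_iF)=\eps^{-r-1}\sum_i\E\big[\sigma_i(X_{r+1})\,v[e_i]\cdot\nabla F(S_n)\big]=B_{\tilde v}(F).
$$
Here $\tilde v=v[\sigma(x_{r+1})](x_1,\dots,x_r)$, by linearity in $e$. Since $\E[\sigma(X)]=0$ and $\|v[e]\|\le C|e|$, we have $\tilde v\in\cH_{r+1}^d$ and $\|\tilde v\|^2\le CJ(X)$. By Lemma \ref{lm:bound}, this term is at most $C\sqrt{J(X)}\,\|\nabla F(S_n)\|_2$ in absolute value. As $J(X)\ge d$, we conclude that $\|\nabla F(S_n)\|_2\le C\eps^{m+1}\sqrt{J(X)}$.
\end{proof}

\section{Differential entropy, varentropy and comparisons}\label{sec:appl}

We start with the varentropy. In the next two proofs we use an elementary fact. If a polynomial of bounded degree is at most $Cd$ in absolute value on a sufficiently large fixed grid, then by Lagrange interpolation its coefficients are also $O(d)$.

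\begin{theorem}\label{th:var}
Let $X$ be a random vector in $\R^d$ under the regularity conditions. There are numbers $v_1,v_2,\dots$, which are polynomials in the cumulants of $X$, such that for all $k\ge1$ and $n\ge1$
$$
 \Big|V(S_n)-\frac d2-\sum_{j=1}^k\frac{v_j}{n^j}\Big|\le C\,\frac d{n^{k+1}},\qquad|v_k|\le Cd,
$$
where $C$ depends only on $k$. The first coefficient is $v_1=v_1(X)=\gamma/4-\beta/3$.
\end{theorem}
\begin{proof}
Let $m=2k+2$, and let $\Gamma(\eps)$ be the polynomial $\E_0[P_m^2q]$. Then $\Gamma(n^{-1/2})=\|P_{m,n}(S_n)\|_2^2$. By (\ref{eq:Pbound}) these values lie in $[0,Cd]$, so the coefficients of $\Gamma$ are $O(d)$. Theorem \ref{th:main} and (\ref{eq:Pbound}) give
$$
 \big|V(S_n)-\Gamma(n^{-1/2})\big|\le Cd\,n^{-(m+1)/2}.
$$
Let $v_j$ be the coefficient of $\eps^{2j}$ in $\Gamma$, for $j\le k$. The assertions follow from Lemma \ref{lm:coeff}. The $v_j$ do not depend on $k$, by uniqueness of asymptotic expansions.
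\end{proof}

\begin{theorem}\label{th:ent}
Let $X$ be a random vector in $\R^d$ under the regularity conditions. There are numbers $h_1,h_2,\dots$, which are polynomials in the cumulants of $X$, such that for all $k\ge1$ and $n\ge1$
$$
 \Big|H(S_n)-\frac d2\log(2\pi e)+\sum_{j=1}^k\frac{h_j}{n^j}\Big|\le C\,\frac d{n^{k+1}},\qquad|h_k|\le Cd,
$$
where $C$ depends only on $k$. The first coefficient is $h_1=\beta/12$.
\end{theorem}
\begin{proof}
Let $m=2k+2$. Let $G(s,\eps)$ be the quantity $\E_0[|\nabla P_m|^2q]-d$ computed for $X^{(s)}$. For $l\ge3$ the cumulants of $X^{(s)}$ are $s^l\kappa_l$. Hence $G$ is a polynomial in $(s,\eps)$, of degree bounded in terms of $m$. Its coefficients are $O(d)$, by (\ref{eq:Pbound}) and interpolation. We have $G(0,\eps)=0$, because $X^{(0)}$ is normal. By Lemma \ref{lm:coeff}, $G$ is even in $\eps$ and $G\equiv s^6\beta\eps^2/2$ modulo $\eps^4$. It follows that
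$$
 \Lambda(\eps)=\int_0^1G(s,\eps)\,\frac{{\rm d}s}s
$$
is an even polynomial with coefficients $O(d)$, and that $\Lambda\equiv\beta\eps^2/12$ modulo $\eps^4$. Let $h_j$ be its coefficient of $\eps^{2j}$, for $j\le k$. It suffices to prove that
\begin{equation}\label{eq:Dgoal}
 |D(S_n)-\Lambda(\eps)|\le Cd\,\eps^m,\qquad\eps=n^{-1/2}.
\end{equation}
For $n<m+2$ this follows from (F3). Let $n\ge m+2$, and put $\delta=\eps^m\le1/2$. By (\ref{eq:debruijn}),
$$
 D(S_n)-\Lambda(\eps)=\int_0^1\big(J(S_n^{(s)})-d-G(s,\eps)\big)\frac{{\rm d}s}s.
$$
For $s\le\delta$ we have $0\le J(S_n^{(s)})-d\le d\,s^2/(1-s^2)$ and $|G(s,\eps)|\le Cd\,s$. This range therefore contributes at most $Cd\,\delta$. For $\delta<s<1$, Proposition \ref{pr:score} and (\ref{eq:Pbound}) give
$$
 \big|J(S_n^{(s)})-d-G(s,\eps)\big|\le C\eps^{m+1}J(X^{(s)}).
$$
By (\ref{eq:debruijn}) applied to $X$, this range contributes at most $C\eps^{m+1}\big(D(X)+d\log(1/\delta)\big)$. Since $D(X)\le Cd$ and $\eps\log(1/\eps)\le1$, we obtain (\ref{eq:Dgoal}).
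\end{proof}

Theorem \ref{th:ent} contains the bound $D(S_n)\le Cd/n$, for which we claim no novelty (cf.\ \cite{Maitre,DF}). Together with Theorem \ref{th:main}, it also gives a local limit theorem in which the dimension may grow like any power of $n$.

\begin{corollary}
Let $X$ satisfy the regularity conditions, let $k\ge1$, and define
$$
 \hat f_{k,n}(x)=(2\pi e)^{-d/2}\exp\Big(\sum_{j=1}^k\frac{h_j}{n^j}-P_{k,n}(x)\Big).
$$
If $d\le n^k$, then $\big\|\log\big(f_n(S_n)/\hat f_{k,n}(S_n)\big)\big\|_2\le C/\sqrt n$.
\end{corollary}
\begin{proof}
By Theorems \ref{th:main} and \ref{th:ent}, the norm is at most $C(d/n^{k+1})^{1/2}+Cd/n^{k+1}$.
\end{proof}

We turn to comparisons. The next result orders varentropies without any symmetry assumption, and the number of summands that it needs does not depend on $d$.

\begin{corollary}\label{cr:comp}
There is an absolute constant $C$ with the following property. Let $X$ and $Y$ be random vectors in $\R^d$ under the regularity conditions, with normalized sums $S_n$ and $T_n$. Let $\delta>0$ and $n>C/\delta$.
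\begin{itemize}
\item[(a)] If $\dfrac{\gamma(Y)}4-\dfrac{\beta(Y)}3\ge\dfrac{\gamma(X)}4-\dfrac{\beta(X)}3+\delta d$, then $V(S_n)<V(T_n)$.
\item[(b)] If $v_1(X)\ge\delta d$, then $V(S_{n+1})<V(S_n)$. If $v_1(X)\le-\delta d$, then $V(S_{n+1})>V(S_n)$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem \ref{th:var} with $k=1$ gives $V(T_n)-V(S_n)\ge\delta d/n-Cd/n^2$, which proves (a). With $k=2$ it gives $V(S_n)-V(S_{n+1})=v_1/(n(n+1))+O(d/n^3)$, which proves (b).
\end{proof}

For centrally symmetric vectors $\beta=0$, and the comparison is decided by the kurtosis, as it is in the univariate result of \cite{DPS}. Without symmetry the skewness can reverse the conclusion.

\begin{example}\rm
Consider the standardized uniform distributions on the simplex, the ball and the cube, and the exponential vector of Example \ref{ex:exp}. As $d\to\infty$ one has the following limits; for the simplex, see Corollary 1.3 of \cite{CK}.
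$$
\begin{array}{c|cccc}
 &\hbox{simplex}&\hbox{ball}&\hbox{cube}&\hbox{exponential}\\ \hline
 \beta/d&4&0&0&4\\
 \gamma/d&2&-2&-6/5&6\\
 v_1/d&-5/6&-1/2&-3/10&1/6
\end{array}
$$
Let $V_n$ denote the varentropy of the sum of $n$ independent copies. By Corollary \ref{cr:comp}, there are absolute constants $n_0$ and $d_0$ such that, for all $n\ge n_0$ and all $d\ge d_0$,
$$
 V_n(\hbox{simplex})<V_n(\hbox{ball})<V_n(\hbox{cube})<V(\hbox{normal})<V_n(\hbox{exponential}).
$$
The simplex comes first, although its kurtosis exceeds that of the normal law.
\end{example}

Finally, we consider the whole pdf-related distribution. Let $K_n$ and $K_Z$ be the distribution functions of $f_n(S_n)$ and $\varphi(Z)$. Two pdf-related distributions are equivalent in the star order when their quantile functions are proportional (see Section 4 of \cite{DPS}). The function $\log K_Z^{-1}$ varies on the scale $\sqrt d$, since $V(Z)=d/2$. On that scale, the proportionality holds in the limit $n\to\infty$, uniformly in $d$.

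\begin{theorem}\label{th:pdfrel}
There is an absolute constant $C$ such that, for every $X$ in $\R^d$ under the regularity conditions and every $n\ge1$,
$$
 \frac1{\sqrt d}\int_0^1\Big|\log\frac{K_n^{-1}(u)}{K_Z^{-1}(u)}-D(S_n)\Big|\dd u\le\frac C{\sqrt n}.
$$
\end{theorem}
\begin{proof}
The integral is the Kantorovich distance between the laws of $IC(S_n)-H(S_n)$ and $IC(Z)-H(Z)=(|Z|^2-d)/2$. For $n=1$ it is at most $2\sqrt d$, by (F3). Let $n\ge2$. By Theorem \ref{th:main} with $m=0$, and by duality, it suffices to show that
\begin{equation}\label{eq:chi}
 \big|\E[h(|S_n|^2)]-\E[h(|Z|^2)]\big|\le C\sqrt{d/n}
\end{equation}
for every smooth $h$ such that $h'$ has compact support and $|h'|\le1$.
\par
We solve the chi-square Stein equation by the usual semigroup method. Let $(U_t)$ be the Ornstein--Uhlenbeck semigroup on $\R^{d+2}$, with generator $\mathcal L=\Delta-z\cdot\nabla$. Put $g(z)=h'(|z|^2)$ and $\Psi=-2\int_0^\infty e^{-2t}U_tg\dd t$. This function is smooth, bounded and radial, and $(\mathcal L-2)\Psi=2g$. Mehler's formula gives $|\nabla U_tg|\le e^{-t}(1-e^{-2t})^{-1/2}$, so $|\nabla\Psi|\le2$.
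\par
Write $\Psi(z)=\eta(|z|^2)$. The equation for $\Psi$ says that $2y\,\eta'(y)+(d-y)\eta(y)$ has derivative $h'(y)$. Hence the restriction $\psi$ of $\Psi$ to $\R^d$ satisfies
$$
 x\cdot\nabla\psi(x)-(|x|^2-d)\psi(x)=h(|x|^2)-c
$$
for a constant $c$. Gaussian integration by parts shows that $c=\E[h(|Z|^2)]$.
\par
Now apply Lemma \ref{lm:reduce}, with $r=2$, to the kernel $v(x_1)=x_1$, whose norm is $\sqrt d$. In its proof one gets $u=x_1\cdot x_2$ and $T=I$, so $p(x)=|x|^2$. Thus
$$
 B_v(\psi)=\E[S_n\cdot\nabla\psi(S_n)],\qquad L_p(\psi)=\E[(|S_n|^2-d)\psi(S_n)].
$$
By Lemmas \ref{lm:bound} and \ref{lm:reduce}, these two numbers differ by at most $C\sqrt{d/n}$. This is (\ref{eq:chi}).
\end{proof}

\end{document}
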